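\documentclass{article}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{A sampling theorem for deep tanh networks\\ trained by gradient descent on analytic targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Background}: The Fourier explanation of generalization holds that a wide tanh network fits its samples while its weights stay almost fixed, so that frequencies above the Nyquist range remain exponentially weak. The same decay makes the smallest tangent kernel eigenvalue exponentially small, and convergence proofs based on that eigenvalue need a width exponential in a power of the sample size. \textbf{Contribution}: We prove the explanation for deep networks of much smaller width. Depth and input dimension $d$ are fixed. The data are $m$ noiseless, well-spread samples of an analytic function on the ball. The output weights start small, and all layers follow full-batch gradient descent. i) If first-layer weights and biases have initial scale $\sigma\in[1/m,m]$, width $m^{C(1+\log m/\sigma^2)}$ suffices for convergence to an interpolant. ii) For $\sigma^2=\log m$, polynomial widths, and a last hidden layer polynomially wider than the others, this interpolant has uniform error at most $\exp(-cm^{1/d}/\log m)$. No method can guarantee better than $\exp(-Cm^{1/d})$. With equal widths, early stopping gives error $\exp(-m^{c})$. iii) For fixed $\sigma$, one input and one hidden layer, width $\exp(\Theta(\log^2m/\sigma^2))$ is the threshold for interpolating with almost unchanged hidden weights and moderate output weights.
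\end{abstract}

\section{Introduction}

\paragraph*{Background}
Xu \cite{xu18} proposed a Fourier account of why Deep Neural Networks (DNNs) generalize. A tanh neuron with weight $w$ has a spectrum that decays like $\exp(-|\pi k/2w|)$. The training data determine the frequencies below the Nyquist frequency. If the weights keep their initial size, the remaining ``extra-higher'' frequencies are exponentially small, and a network that fits the data should be accurate everywhere. The theorems in \cite{xu18} compare gradients at one instant for one hidden layer. The two dynamical premises, that training fits the data and that the weights stay in place, are supported there by experiments.

Later work analyzed the order in which frequencies are learned \cite{luo,cao}. Convergence proofs for wide DNNs with smooth activations typically require a width polynomial in $1/\lambda$, where $\lambda$ is the smallest eigenvalue of a tangent kernel on the samples \cite{du}. For tanh on low-dimensional data, Panigrahi, Shetty and Goyal \cite{psg} showed with one hidden layer that $\lambda$ is exponentially small in a power of the sample size. Thus the decay that is supposed to explain generalization also obstructs the usual proof of convergence.

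A second group of results avoids $\lambda$. Bowman and Mont\'ufar \cite{bm} compare a DNN with its kernel dynamics up to time $T$, with squared error $\varepsilon$, at width $\tilde\Omega(T^4/\varepsilon^2)$. Zhou et al.\ \cite{zhou} obtain minimax algebraic rates for smooth DNNs at polynomial width. In these results the width is polynomial in the inverse accuracy. For classification with the logistic loss, Ji and Telgarsky \cite{jt} replace $\lambda$ by a margin.

Approximation theory shows that tanh networks can represent analytic functions with exponential accuracy \cite{dlm,osx}, without showing that training finds such networks. Grohs and Tr\"odler \cite{gt} prove stable sampling for deep tanh networks, together with convergence of projected gradient descent from a sufficiently good initial guess.

\paragraph*{Contribution}
We prove both premises and the resulting error bound for noiseless analytic targets, at any fixed depth and dimension. Training is ordinary full-batch gradient descent from Gaussian hidden parameters and small output weights. For an initial scale $\sigma=\sqrt{\log m}$ and well-spread samples, uniform error $\varepsilon$ is reached with $\operatorname{polylog}(1/\varepsilon)$ samples and neurons. If the last hidden layer is polynomially wider than the others, no stopping rule is needed, and the rate is optimal up to a logarithm in the exponent. To our knowledge, this is the first proof that gradient descent on all layers of a randomly initialized DNN of polynomial width converges to an exponentially accurate interpolant.

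At these widths the available bounds on the change of the kernel are exponentially larger than $\lambda$, so the proof cannot perturb its spectrum. We show instead that random biases let each tanh layer reproduce the preceding one, and that this property survives every small perturbation of all layers. The length of the training path then depends on $\lambda$ only through $\log(1/\lambda)$.

Several tools come from other work. We use the small-ball viewpoint of Mendelson \cite{men}, the ridge expansion of Petrushev \cite{pet,yxu}, and a sampling lemma of Madych and Nelson \cite{mn}. The stability of polynomials near a Gaussian point is an idea of Kane \cite{kane} and of Kelley and Meka \cite{km}. Path lengths logarithmic in the condition number were known for quadratic losses \cite{gbr}.

Section \ref{sec:methods} fixes the model. Section \ref{sec:theory} states the training and generalization theorems, and Section \ref{sec:move} gives a lower bound on the width. Section \ref{sec:disc} discusses their scope. All proofs are in the Appendix.

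\section{Methods}\label{sec:methods}

Fix the dimension $d$, the number $L$ of hidden layers, and $\beta\in(0,1]$. Positive constants $c,C$ depend only on these and may change from line to line. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms.

\paragraph*{Data}
Let $X$ be the closed unit ball of $\R^d$, and let $X_\rho=\{\zeta\in\mathbb{C}^d:\operatorname{dist}(\zeta,X)<\rho\}$. The target $f$ belongs to the class $\A$ of holomorphic functions on $X_\beta$ that are bounded by $1$ and real on $X$. The samples $x_1,\dots,x_m\in X$ satisfy $|x_i-x_k|\ge e^{-m}$ for $i\ne k$. Their fill distance is $h=\max_{x\in X}\min_i|x-x_i|$, so the Nyquist frequency is of order $1/h$.

\paragraph*{Network}
The DNN is
\[
\phi^0(x)=x,\qquad z^l=W^l\phi^{l-1}+b^l,\qquad \phi^l=\tanh(z^l)\quad(1\le l\le L),\qquad \Upsilon(x)=a\cdot\phi^L(x).
\]
The widths are $n_1=\dots=n_{L-1}=n$ and $n_L=N\ge n$. When $L=1$, the integer $n\le N$ is only an auxiliary parameter. We write $u=(W^l,b^l)_{l\le L}$ and $\theta=(u,a)$.

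The initial hidden parameters are independent. Entries of $W^1$ and all biases are $\mathcal N(0,\sigma^2)$, with $1/m\le\sigma\le m$. Entries of $W^l$ for $l\ge2$ are $\mathcal N(0,1/n)$. The initial output vector is any $a_0$ with $|a_0|\le N^{-1/2}$, for example zero. Set
\begin{equation}
Q=m\exp(\log^2m/\sigma^2).
\end{equation}

\paragraph*{Training}
All parameters share one learning rate:
\[
\theta_{t+1}=\theta_t-\eta\nabla\Ls(\theta_t),\qquad \Ls=\frac1{2m}\sum_{i=1}^m(\Upsilon(x_i)-f(x_i))^2.
\]
The output and the loss at step $t$ are $\Upsilon_t$ and $\Ls_t$.

\section{Theoretical framework}\label{sec:theory}

For $r\in\R^m$ define
\[
T_lr=\sum_ir_i\phi^l(x_i),\qquad \|r\|_l=\frac{|T_lr|}{\sqrt{n_l}}\quad(1\le l\le L),\qquad \|r\|_0=\sup_{g\in\A}\Big|\sum_ir_ig(x_i)\Big|.
\]
For the residual $r_i=(\Upsilon(x_i)-f(x_i))/m$ we have
\begin{equation}\label{eq:grad}
|\nabla\Ls|\ge|\nabla_a\Ls|=\sqrt N\,\|r\|_L,\qquad a\cdot\nabla_a\Ls=2\Ls+\sum_ir_if(x_i).
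\end{equation}
A high-frequency residual can make $\|r\|_L$ exponentially small. Our main estimate says that such a residual then has an almost equally small correlation with every analytic function.

Let $\Xi^l$ be the matrix $(W^l,b^l)$ with each entry divided by its initial standard deviation. Its initial value $\Xi^l_0$ is a standard Gaussian matrix. Call $D$ \emph{admissible} if $\max(\sigma,\log m)\le D\le m^3$, and put
\[
Q_D=D\exp\big((\log^2D+\log m)/\sigma^2\big)\le Q^{10}.
\]

\begin{prop}\label{prop}
There is a constant $C_3$ with the following property. Let $K_0=Q^{C_3}$, $m\ge C$, $n\ge K_0^2$, and
\[
\U=\{u:\|\Xi^l-\Xi^l_0\|_F\le\sqrt{n_l}/K_0\text{ for all }l\}.
\]
With probability at least $1-1/(2n)$, we have $\|\Xi_0^l\|_{\rm op}\le4\sqrt{n_l}$ for all $l$, and for all $u\in\U$, $r\in\R^m$ and admissible $D$,
\begin{gather}
\|r\|_0\le Q_D^C\big(\|r\|_L+e^{-D}|r|_1\big),\label{eq:approx}\\
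\|r\|_0\le Q^C\|r\|_L,\qquad |r|_1\le e^{m^3}\|r\|_L.\label{eq:exact}
\end{gather}
\end{prop}

Only the logarithm of the exponential factor in Eq.~\eqref{eq:exact} enters the bound on the training path. This gives the following theorems. In them, enlarging $C_0$ does not change $C$ or $c$.

\begin{thm}\label{thm:train}
There is a constant $C_0$ such that, if $m\ge C_0$ and $N\ge n\ge Q^{C_0}$, the following holds with probability at least $1-1/n$. For every $f\in\A$, every $|a_0|\le N^{-1/2}$ and every $0<\eta\le c/N$, gradient descent converges to a parameter with zero loss. With $R=Q^C$,
\[
\sum_{t\ge0}|\theta_{t+1}-\theta_t|\le\frac R{\sqrt N},\qquad \Ls_t\le\frac{R^2}{N\eta t}\quad(t\ge1).
\]
\end{thm}

The required width is $m^{O(\log m)}$ at $\sigma=1$, and polynomial once $\sigma\ge\sqrt{\log m}$. We say that the last hidden layer is \emph{wide} if $N\ge Q^{C_0}n$. For $L=1$ this can be arranged whenever $N\ge Q^{3C_0}$.

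\begin{thm}\label{thm:gen}
The event in Theorem \ref{thm:train} can be chosen so that, for all $t\ge1$,
\begin{equation}\label{eq:gen}
\max_X|\Upsilon_t-f|\le Q^C\left[(N\eta t)^{-c}+\exp\Big(-\frac c{h\sigma\sqrt{\log N}}\Big)+N^{-c}\right].
\end{equation}
If the last hidden layer is wide, the term $N^{-c}$ can be deleted.
\end{thm}

With one hidden layer, the largest initial weight is of order $\sigma\sqrt{\log N}$. The middle term of Eq.~\eqref{eq:gen} is then, up to the constant in the exponent, the decay factor of \cite{xu18} at the Nyquist frequency and the largest weight.

\begin{thm}\label{thm:rate}
Fix $\kappa\ge1$, and let constants depend on $\kappa$ as well. In the setting and on the event of Theorem \ref{thm:gen}, suppose that $\sigma=\sqrt{\log m}$ (so $Q=m^2$), $h\le\kappa m^{-1/d}$, $N\le m^\kappa$, and $m$ is large enough.
\begin{enumerate}
\item[(a)] If the last hidden layer is wide, then
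\[
\max_X|\Upsilon_t-f|\le\exp(-cm^{1/d}/\log m)
\]
whenever $N\eta t\ge\exp(m^{1/d}/\log m)$, and hence for the limiting interpolant.
\item[(b)] There is a constant $\gamma>0$ such that, even if all widths are equal, $\max_X|\Upsilon_t-f|\le\exp(-cm^\gamma)$ whenever $\frac12\exp(m^\gamma)\le N\eta t\le\exp(m^\gamma)$.
\item[(c)] For any $m$ sample points, every rule that reconstructs a function from its values there has uniform error at least $\exp(-Cm^{1/d})$ on some $f\in\A$.
\end{enumerate}
\end{thm}

In (a) and (b), the sample size and the width are polylogarithmic in the inverse of the error bound. At $\eta=c/N$ the number of steps is polynomial in it.

\section{The movement of DNN parameters during training}\label{sec:move}

The experiments in \cite{xu18} show that parameter magnitudes stay almost constant in large networks and can grow in small ones. Theorem \ref{thm:train} gives a sufficient size. For the one-dimensional model analyzed in \cite{xu18}, its factor $\exp(C\log^2m/\sigma^2)$ is necessary.

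\begin{thm}\label{thm:lower}
Let $d=L=1$, $m\ge C$, and $f(x)=1/(3-x)$, which belongs to $\A$. Suppose $N\le\exp(c\log^2m/\sigma^2)$. With probability at least $1-2\exp(-c\log^2m/\sigma^2)$, every parameter that interpolates the samples satisfies
\[
\max_j|W^1_j-W^1_{0,j}|\ge\frac{\log m}{64}\qquad\text{or}\qquad |a|_1>e^{\sqrt m}.
\]
\end{thm}

Let $m^{-1/5}\le\sigma\le\sqrt{\log m}$ and $m\to\infty$. At widths $N\ge\exp(C\log^2m/\sigma^2)$, Theorem \ref{thm:train} gives an interpolant whose weights have moved by $o(1)$ and for which $|a|_1\le R+1\le e^{\sqrt m}$. In this model, the threshold for such behavior is therefore $\log N\asymp\log^2m/\sigma^2$.

\section{Discussions}\label{sec:disc}

\paragraph{Small initialization}
At a given width, decreasing $\sigma$ improves the exponential term in Eq.~\eqref{eq:gen}, as \cite{xu18} predicts. It also raises the width needed to keep the weights in place. At the smallest width covered by Theorem \ref{thm:train}, the quantity $\sigma\sqrt{\log N}$ is of order $\log m$ for every $\sigma\le\sqrt{\log m}$. Below that scale, our bounds require more neurons and give no better exponent.

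\paragraph{Weights and bias terms}
The two kinds of parameters play different roles. The weights determine how far the output extends into the complex domain, which controls the high frequencies. The spread of the biases lets each layer reproduce the previous one, which controls the length of the training path.

\paragraph{Limitations}
i) The labels are noiseless and analytic. We do not prove that arbitrary labels can be fitted at these widths. ii) The exponent $C_0$ is not optimized, and the proof makes it grow at least exponentially with $L$. iii) With equal widths, our bound for the limiting interpolant retains the term $N^{-c}$. iv) We do not treat Adam, minibatches, larger initial output weights, or regimes in which the parameters travel far. v) We do not prove that large initialization causes poor generalization.

\appendix

\section{Estimates for one random neuron}

Throughout the Appendix, $m$ is larger than a suitable constant. We use three classical facts.
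\begin{itemize}
\item[(F1)] For $B\ge1$ and $0<\varepsilon\le1/2$, tanh is within $\varepsilon$ on $[-B,B]$ of a polynomial of degree at most $CB\log(B/\varepsilon)$ (Bernstein).
\item[(F2)] A polynomial of degree $p$ bounded by $1$ on $[-1,1]$ has derivative at most $p^2$ there (Markov). It is bounded by $e^{Cp\sqrt s}$ within complex distance $s$ of that interval (Bernstein).
\item[(F3)] Each $g\in\A$ is within $Ce^{-cp}$ on $X$ of a polynomial of degree less than $p$. A polynomial of degree $p$ bounded by $1$ on $X$ is bounded by $C^p$ on $X_1$ (Bernstein--Walsh--Siciak \cite{sic}).
\end{itemize}

\begin{lem}\label{lem:bias}
Let $D\ge3$, $M\ge1$, $B=M+4\log(4D)$, $y_1,\dots,y_m\in[-M,M]$ and $|r|_1=1$. Put $G(b)=\sum_ir_i\tanh(y_i+b)$ and $\mathcal R=\{|\re y|\le B,\ |\im y|\le\pi/2\}$. There is an interval $I\subset[-B,B]$ of length at least $(BD)^{-C}$ such that, for every $b\in I$ and every polynomial $P$,
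\[
\Big|\sum_ir_iP(y_i)\Big|\le CB\big(|G(b)|+e^{-D}\big)\max_{\mathcal R}|P|.
\]
\end{lem}

\begin{proof}
If $|\im y|\le\pi/2$, then $w=\sinh(y/2)$ satisfies $|\im w|\le|\re w|+1$. Treating the cases $|\re w|\le1/2$ and $|\re w|>1/2$ separately gives $|1+e^w|\ge1/3$. Thus $\psi(y)=1/(1+e^{\sinh(y/2)})$ is holomorphic and bounded by $3$ on this strip. Put $Y=2\log(4D)$ and
\[
\chi(y)=\psi(y-M-Y)\,\psi(-y-M-Y).
\]
Since $\sinh(Y/2)\ge\sqrt2D$, we have $|\chi-1|\le2e^{-D}$ on $[-M,M]$, and $|\chi|\le6e^{-D}$ on the vertical sides of $\mathcal R$.

Integrate $G(b)\,(P\chi)(\mathrm i\pi/2-b)$ around the rectangle $|\re b|\le B$, $0\le\im b\le\pi$. The function $\tanh(y_i+b)$ has one pole inside, at $b=\mathrm i\pi/2-y_i$, with residue $1$. The integral is therefore $2\pi\mathrm i\sum_ir_i(P\chi)(y_i)$. On the horizontal sides $|G|\le G_*:=\max_{[-B,B]}|G|$, because $G$ has period $\mathrm i\pi$. On the vertical sides $|G|\le2$. Hence
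\[
\Big|\sum_ir_iP(y_i)\Big|\le C(BG_*+e^{-D})\max_{\mathcal R}|P|.
\]
By (F1), $G$ is within $e^{-D}$ on $[-B,B]$ of a polynomial of degree at most $(BD)^C$. By Markov's inequality, the modulus of this polynomial is at least half its maximum on an interval $I$ of length $(BD)^{-C}$. On $I$ we get $G_*\le2|G(b)|+3e^{-D}$.
\end{proof}

For vectors $A=(A_1,\dots,A_m)$ in $\R^q$ and $\xi=(g,s)\in\R^q\times\R$, write
\[
F_{A,r}(\xi)=\sum_ir_i\tanh(A_i\cdot g+\sigma s).
\]
In the next two lemmas $\xi$ is standard Gaussian, $y_i=A_i\cdot g$ and $b=\sigma s$.

\begin{lem}\label{lem:ball}
Let $|r|_1=1$ and let $D$ be admissible. Suppose that either (a) all $|A_i|\le1$ and $\nu=|\sum_ir_iA_i|$, or (b) $A_i=\sigma x_i$ and $\nu=\|r\|_0$. For a constant $C_1$,
\[
\PP\big(|F_{A,r}(\xi)|\ge Q_D^{-C_1}\nu-e^{-D}\big)\ge Q_D^{-C_1}.
\]
\end{lem}

\begin{proof}
We condition on $g$ and apply Lemma \ref{lem:bias} with some $M\le C(\sqrt{\log m}+\log D)$. Then $B\le CD$. Since $\sigma\le D$,
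\[
\PP(b\in I\mid g)\ge\frac{|I|}{\sqrt{2\pi}\,\sigma}e^{-B^2/2\sigma^2}\ge Q_D^{-C}.
\]
It suffices to find, with probability at least $Q_D^{-C}$ over $g$, such an $M$ and a nonzero polynomial $P$ with $|\sum_ir_iP(y_i)|\ge D^{-C}\nu\max_{\mathcal R}|P|$.

(a) Each $y_i$ has variance at most $1$, and $\sum_ir_iy_i$ has standard deviation $\nu$. With probability at least $1/2$, both $\max_i|y_i|\le M:=3\sqrt{\log m}$ and $|\sum_ir_iy_i|\ge\nu/4$ hold. Take $P(y)=y$.

(b) We may assume $\nu\ge e^{-D}$. Let $\Gamma_p$ be the Gegenbauer polynomial of degree $p$ and index $d/2$. It satisfies $|\Gamma_p|\le C(p+1)^d$ on $[-1,1]$. For a unit vector $v$, the function $\Gamma_p(v\cdot x)$ is orthogonal on $X$ to all polynomials of lower degree. The ridge expansion (\cite{pet}; \cite[Theorem 3.2]{yxu}) states that, in $L^2(X)$,
\[
f(x)=\sum_{p\ge0}\mathbb E_v\big[c_p(v)\Gamma_p(v\cdot x)\big],\qquad c_p(v)=\frac{1+2p/d}{\operatorname{vol}X}\int_Xf(x')\Gamma_p(v\cdot x')\,dx',
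\]
where $v$ is uniform on the sphere. For $d=1$ this is the Legendre expansion. By (F3) there is a constant $\alpha>0$ with $|c_p(v)|\le Ce^{-2\alpha p}$ for all $f\in\A$, so the series converges uniformly. With $\pi_p(v)=\sum_ir_i\Gamma_p(v\cdot x_i)$ we obtain $\nu\le C\sum_pe^{-2\alpha p}\max_v|\pi_p(v)|$. Some $p$ therefore satisfies
\[
\max_v|\pi_p(v)|\ge ce^{\alpha p}\nu.
\]
As $|\pi_p|\le C(p+1)^d$ and $\nu\ge e^{-D}$, this forces $p\le CD$. By Bernstein's inequality for trigonometric polynomials, applied on great circles, $|\pi_p|$ is at least half its maximum on a set of directions of probability at least $D^{-C}$.

Let $w=\sigma g$ and $M_0=C'\log D$, with $C'$ a large constant. The direction of $w$ is independent of $|w|$, and
\[
\PP(M_0\le|w|\le2M_0)\ge c(M_0/\sigma)^de^{-2M_0^2/\sigma^2}\ge Q_D^{-C}.
\]
When both the direction and the length are as described, take $M=|w|$ and $P(y)=\Gamma_p(y/|w|)$. The set $\mathcal R/|w|$ lies within distance $12/C'$ of $[-1,1]$. For large $C'$, (F2) gives $\max_{\mathcal R}|P|\le Ce^{\alpha p}$. On the other hand, $|\sum_ir_iP(y_i)|=|\pi_p(w/|w|)|\ge ce^{\alpha p}\nu$.
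\end{proof}

The next lemma bounds the \emph{relative} change of $F_{A,r}$. It remains useful when $F_{A,r}$ is exponentially small.

\begin{lem}\label{lem:stable}
There is a constant $C_2$ with the following property. Let $K\ge Q$, $q\le m$, and
\begin{equation}\label{eq:pairs}
|r|_1=1,\qquad |A_i|\le K,\qquad |A_i-A_k|\ge e^{-K}\quad(i\ne k).
\end{equation}
Call $\xi$ \emph{stable} for $(A,r)$ if
\[
|F_{A',r'}(\xi')-F_{A,r}(\xi)|\le|F_{A,r}(\xi)|/K
\]
whenever $|\xi'-\xi|\le K^{-C_2}$ and $|(A',r')-(A,r)|\le\exp(-K^{C_2})$. Then $\xi$ is stable with probability at least $1-1/K$.
\end{lem}

\begin{proof}
Write $F=F_{A,r}$. We discard four events, each of probability at most $1/(4K)$.

\emph{A lower bound for $|F|$.} Outside the first event, $|\xi|\le3K$, so $|y_i|,|b|\le M:=3K^2$. Outside the second, $|y_i-y_k|\ge e^{-K}/(4Km^2)$ for all $i\ne k$. Fix such a $g$, and put $\zeta_i=e^{2y_i}$ and $\tau=e^{2b}$. Then
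\[
F=\frac{P(\tau)}{\prod_k(1+\zeta_k\tau)},\qquad\deg P\le m.
\]
Choose $i$ with $|r_i|\ge1/m$. At $\tau_*=-1/\zeta_i$,
\[
|P(\tau_*)|=2|r_i|\prod_{k\ne i}|1-\zeta_k/\zeta_i|\ge\exp(-K^C).
\]
The set of $b\in[-M,M]$ for which $\tau$ lies within $\delta$ of a zero of $P$ has length at most $m\delta e^{2M}$. The density of $b$ is at most $m$. For a suitable $\delta=\exp(-K^C)$ we may discard this set as the third event. Every zero $\tau_k$ of $P$ then satisfies $|\tau_*-\tau_k|\le(1+2e^{2M}/\delta)|\tau-\tau_k|$, which gives $|P(\tau)|\ge\exp(-K^C)$. The denominator of $F$ is at most $(1+e^{4M})^m$. Thus
\[
|F(\xi)|\ge\varepsilon_0:=\exp(-K^C).
\]

\emph{Growth of derivatives.} By (F1) there is a real polynomial $p$ of degree at most $E\le K^C$ with $|F-p|\le\varepsilon_0/(20K)$ on the ball of radius $3K+1$.

Let $v$ be a polynomial of degree at most $E$ in one variable. If $|v'|>H|v|$ at a point, then that point is within $E/H$ of a zero of $v$, because $v'/v$ is a sum of at most $E$ simple fractions. Such real points have total length at most $2E^2/H$. Now let $V$ be a vector of such polynomials, and let $g'$ be a standard Gaussian vector. At any point where $|V'|>6H|V|$, the scalar polynomial $v=g'\cdot V$ satisfies $|v'|>H|v|$ with probability at least $1/2$. By Fubini's theorem, the points where $|V'|>6H|V|$ have total length at most $4E^2/H$.

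Apply this to each derivative tensor $\nabla^kp$, $k<E$, along each coordinate line. Outside a fourth event,
\[
|\nabla^{k+1}p(\xi)|\le K^C|\nabla^kp(\xi)|\qquad\text{for all }k\ge0.
\]
Taylor's formula gives $|p(\xi')-p(\xi)|\le(e^{K^C|\xi'-\xi|}-1)|p(\xi)|$. For large $C_2$ this is at most $|F(\xi)|/(2K)$. Replacing $p$ by $F$ costs at most $\varepsilon_0/(10K)$. Replacing $(A,r)$ by $(A',r')$ costs at most $CK\exp(-K^{C_2})\le\varepsilon_0/(10K)$. The total is less than $|F(\xi)|/K$.
\end{proof}

\section{Proof of Proposition \ref{prop}}

We first note that Eq.~\eqref{eq:approx} implies Eq.~\eqref{eq:exact}, for any layer $l$ in place of $L$. The polynomial
\[
\prod_{k\ne i}\frac{(x-x_k)\cdot(x_i-x_k)}{|x_i-x_k|^2}
\]
equals $1$ at $x_i$, vanishes at the other samples, and is bounded by $(3e^m)^m$ on $X_1$. Hence $|r|_1\le e^{2m^2}\|r\|_0$. Since $\log Q\le2m^2\log^2m$, Eq.~\eqref{eq:approx} with $D=m^3$ gives $|r|_1\le\frac12e^{m^3}\|r\|_l+\frac12|r|_1$. This is the second inequality in Eq.~\eqref{eq:exact}. Substituting it into Eq.~\eqref{eq:approx} gives the first.

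Let $\Lambda$ be a constant that is large in terms of $C_1$ and $C_2$. Define $K_L=Q^\Lambda$ and $K_{l-1}=K_l^\Lambda$, which fixes $K_0$. Put $\vartheta_l=K_l^{-1/2}$. We prove two statements by induction on $l$.
\begin{itemize}
\item[(i)] Eq.~\eqref{eq:approx} holds with $l$ in place of $L$.
\item[(ii)] The set $\V_l=\{T_lr/|T_lr|:u\in\U,\ r\ne0\}$ is covered by at most $\exp(\vartheta_ln_l)$ balls of radius $\vartheta_l$.
\end{itemize}
Both statements depend only on $\Xi_0^1,\dots,\Xi_0^l$. To treat layer $l$, condition on initial values of the lower layers for which they hold. Write $K=K_l$, and let $(\omega_j,s_j)$ be row $j$ of $\Xi^l$. The bound $\|\Xi_0^l\|_{\rm op}\le4\sqrt{n_l}$ fails with probability at most $e^{-n_l/2}$.

\paragraph{Step 1: reduction to few subspaces.}
Let $l\ge2$ and $u\in\U$. By (i) and the opening remark, $T_{l-1}$ is injective. Let $V$ be a matrix whose $m$ columns form an orthonormal basis of its range, and write $\phi^{l-1}(x_i)=\sqrt{n_{l-1}}\,VA_i$. Then
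\[
|A_i|\le1,\qquad\Big|\sum_ir_iA_i\Big|=\|r\|_{l-1},\qquad|A_i-A_k|\ge e^{-m^3}\ge e^{-K}\quad(i\neq k).
\]
The columns of $V$ lie in $\V_{l-1}$. Group the possible matrices $V$ according to the balls in (ii) that contain their columns, and choose one representative from each group. This gives at most $\exp(m\vartheta_{l-1}n_l)$ matrices $\bar V$ with orthonormal columns, chosen independently of $\Xi_0^l$. Every $V$ has a representative with $\|V-\bar V\|_F\le2\sqrt m\,\vartheta_{l-1}$.

For $l=1$ take $V=\bar V=I_d$ and $A_i=\sigma x_i$. In both cases $(A,r)$ satisfies Eq.~\eqref{eq:pairs} when $|r|_1=1$, and
\[
(T_lr)_j=F_{A,r}(\xi_j'),\qquad\xi_j'=(V^\top\omega_j,s_j).
\]
For a fixed $\bar V$, the vectors $\xi_j=(\bar V^\top\omega_{0,j},s_{0,j})$ formed from the initial rows are independent standard Gaussians. When $\bar V$ represents $V$,
\[
\Big(\sum_j|\xi_j'-\xi_j|^2\Big)^{1/2}\le\frac{\sqrt{n_l}}{K_0}+4\sqrt{n_l}\,\|V-\bar V\|_F\le K^{-C_2-1}\sqrt{n_l}.
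\]
Thus $|\xi_j'-\xi_j|\le K^{-C_2}$ for all but $n_l/K$ indices.

\paragraph{Step 2: a union bound.}
The set of pairs satisfying Eq.~\eqref{eq:pairs} contains an $\exp(-K^{C_2})$-net of size at most $\exp(K^{C_2+4})$. Since $\Lambda$ is large and $n_l\ge K_0^2$, there are at most $\exp(n_l/K^2)$ triples $(\bar V,\bar A,\bar r)$ of a representative and a net point.

Fix one triple, and put $\bar F=F_{\bar A,\bar r}$. We apply Lemma \ref{lem:stable} with Hoeffding's inequality, and the Dvoretzky--Kiefer--Wolfowitz inequality. Except with probability $3\exp(-2n_l/K^2)$, at most $2n_l/K$ of the $\xi_j$ are unstable for $(\bar A,\bar r)$, and
\begin{equation}\label{eq:dkw}
\frac1{n_l}\#\{j:|\bar F(\xi_j)|\ge\tau\}\ge\PP(|\bar F(\xi)|\ge\tau)-\frac1K\qquad\text{for all }\tau.
\end{equation}
These properties for all triples, and the operator norm bound, hold except with probability $4e^{-\sqrt n}$. Assume that they do.

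Given $u\in\U$ and $|r|_1=1$, choose the corresponding triple. Put $v=T_lr$ and $\bar v_j=\bar F(\xi_j)$. By stability and Step 1,
\begin{equation}\label{eq:rel}
|v_j-\bar v_j|\le|\bar v_j|/K\qquad\text{outside a set }J\text{ of at most }3n_l/K\text{ indices.}
\end{equation}

\paragraph{Step 3: proof of (i).}
Let $\tau=Q_D^{-C_1}\|r\|_{l-1}-e^{-D}$, and suppose $\tau>0$. At a stable point, $|\bar F(\xi)|\ge|F_{A,r}(\xi)|/2$. Lemmas \ref{lem:ball} and \ref{lem:stable} therefore give $\PP(|\bar F(\xi)|\ge\tau/2)\ge Q_D^{-C_1}-1/K$. By Eqs.~\eqref{eq:dkw} and \eqref{eq:rel}, the fraction of indices with $|v_j|\ge\tau/4$ is at least
\[
Q_D^{-C_1}-5/K\ge Q_D^{-C_1}/2.
\]
Hence $\tau\le6Q_D^{C_1/2}\|r\|_l$, which also holds when $\tau\le0$. By homogeneity, for every $r$,
\[
\|r\|_{l-1}\le Q_D^C\big(\|r\|_l+e^{-D}|r|_1\big).
\]
This is (i) when $l=1$. For $l\ge2$, combine it with (i) for layer $l-1$.

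\paragraph{Step 4: proof of (ii).}
By Eq.~\eqref{eq:rel}, the vector equal to $v$ on $J$ and to $\bar v$ elsewhere is within $2|v|/K$ of $v$. It lies in the span of $\bar v$ and the coordinate vectors indexed by $J$. So $v/|v|$ is within $2/K$ of the unit ball of that span. There are at most $\exp(n_l/K^2)(eK)^{3n_l/K}$ such spans. The unit ball of each is covered by $(3K)^{1+3n_l/K}$ balls of radius $1/K$. Therefore $\V_l$ is covered by $\exp(Cn_l\log K/K)$ balls of radius $3/K$, which implies (ii).

The total failure probability is at most $4Le^{-\sqrt n}\le1/(2n)$. \qed

\section{Proof of Theorem \ref{thm:train}}

Work on the event of Proposition \ref{prop}.

\paragraph{Step 1: descent.}
Let $|\theta-\theta_0|\le1$ and $x\in X$. Then $|a|\le2$ and $\|W^l\|_{\rm op}\le5\sqrt{n_l/n_{l-1}}$ for $l\ge2$. Let dots denote derivatives along a unit direction in parameter space. We have
\[
\dot z^l=\dot W^l\phi^{l-1}+W^l\dot\phi^{l-1}+\dot b^l,\qquad\ddot z^l=2\dot W^l\dot\phi^{l-1}+W^l\ddot\phi^{l-1},
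\]
together with $|\dot\phi^l|\le|\dot z^l|$ and $|\ddot\phi^l|\le|\ddot z^l|+|\dot z^l|^2$. By induction,
\begin{equation}\label{eq:smooth}
|\dot\phi^l|\le C\sqrt{n_l},\qquad|\ddot\phi^l|\le Cn_l,\qquad|\dot\Upsilon|\le C\sqrt N,\qquad|\ddot\Upsilon|\le CN.
\end{equation}
Note that $\Ls_0\le2$. Suppose $|\theta_t-\theta_0|\le1/2$ and $\Ls_t\le2$. The step length $s_t=\eta|\nabla\Ls(\theta_t)|$ is then at most $C/\sqrt N$. Each output changes by at most $C$ along the step, so the Hessian of $\Ls$ has norm at most $CN$ there. For $\eta\le c/N$ this gives
\begin{equation}\label{eq:descent}
s_t^2\le2\eta(\Ls_t-\Ls_{t+1}).
\end{equation}

\paragraph{Step 2: the accumulated loss.}
For the residual $r$ we have $2\Ls=m|r|^2\le m|r|_1^2$. When $u\in\U$, Eqs.~\eqref{eq:grad} and \eqref{eq:exact} give
\begin{equation}\label{eq:two}
\Big|\sum_ir_if(x_i)\Big|\le\mu|\nabla\Ls|,\qquad|\nabla\Ls|^2\ge N\lambda\Ls,
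\end{equation}
where $\mu=Q^C/\sqrt N$ and $\lambda=e^{-3m^3}$. We may assume $N\mu^2\ge16$ and $N\eta\le1$.

Let $\varrho=C_4m^6\mu$, with $C_4$ fixed in Step 3, and choose $R=Q^C\ge\varrho\sqrt N$. A displacement of size $\varrho$ changes each $\Xi^l$ by at most $\max(\sqrt n,m)\varrho\le R$ in Frobenius norm. For large $C_0$ we have $R\le\sqrt n/K_0$ and $\varrho\le1/2$. Hence Eqs.~\eqref{eq:descent} and \eqref{eq:two} hold as long as the iterates stay within $\varrho$ of $\theta_0$.

Assume that $\theta_0,\dots,\theta_{T-1}$ do so, and put
\[
\ell=\sum_{t<T}s_t,\qquad I=\eta\sum_{t<T}\Ls_t.
\]
By Eqs.~\eqref{eq:grad} and \eqref{eq:two},
\begin{equation}\label{eq:energy}
|a_{t+1}|^2\le|a_t|^2-4\eta\Ls_t+2\mu s_t+s_t^2.
\end{equation}
Sum over $t<T$, using $|a_0|^2\le1/N$ and $\sum_{t<T}s_t^2\le4\eta\le4/N$. This gives
\begin{equation}\label{eq:I}
4I\le2\mu\ell+\mu^2.
\end{equation}

\paragraph{Step 3: the path length.}
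Let $t_1=\lceil1/(N\eta)\rceil$, $k=\lceil\log_2(1/\lambda)\rceil$ and $t_2=2^kt_1$. We split the times $t<T$ into three ranges.

By Cauchy--Schwarz and Eq.~\eqref{eq:descent}, the steps before $t_1$ have total length at most $\sqrt{4\eta t_1}\le\mu$.

The range $[t_1,t_2)$ consists of $k$ blocks $[t,2t)$. A block with $t<T$ contributes at most $\sqrt{2\eta t\Ls_t}\le\sqrt{2I}$, because the loss is nonincreasing.

For the remaining steps, Eqs.~\eqref{eq:descent} and \eqref{eq:two} give $s_t\le4(\sqrt{\Ls_t}-\sqrt{\Ls_{t+1}})/\sqrt{N\lambda}$. If $t_2<T$, their total length is at most
\[
4\sqrt{\frac{\Ls_{t_2}}{N\lambda}}\le4\sqrt{\frac I{\eta t_2N\lambda}}\le4\sqrt I.
\]
Altogether $\ell\le\mu+Cm^3\sqrt I$. With Eq.~\eqref{eq:I} this yields $\ell\le C_4m^6\mu$ for an absolute constant $C_4$. Thus $\theta_T$ is also within $\varrho$ of $\theta_0$.

By induction the whole path has length at most $\varrho\le R/\sqrt N$, so the iterates converge. Eq.~\eqref{eq:I} gives $\eta t\Ls_t\le R^2/N$, and the limit has zero loss. \qed

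\paragraph{A bound up to time $e^D$.}
For later use, let $D$ be admissible and $N\eta T\le e^D$. We claim that
\begin{equation}\label{eq:short}
|\theta_T-\theta_0|\le Q_D^C/\sqrt N.
\end{equation}
The trajectory is now known to stay in $\U$, and $|r|_1\le\sqrt{2\Ls}\le2$. Put $\mu_D=Q_D^C/\sqrt N$. Using Eq.~\eqref{eq:approx} in place of Eq.~\eqref{eq:exact}, we obtain Eq.~\eqref{eq:energy} with $\mu_D$ in place of $\mu$ and an extra term $4\eta Q_D^Ce^{-D}$. These extra terms sum to at most $4Q_D^C/N\le\mu_D^2$, so $4I\le2\mu_D\ell+2\mu_D^2$. The range $[t_1,T)$ is covered by at most $2D$ dyadic blocks, so $\ell\le\mu_D+CD\sqrt I$. Hence $\ell\le CD^2\mu_D$, which proves Eq.~\eqref{eq:short}.

\section{Proof of Theorem \ref{thm:gen}}

Put $S=\sigma\sqrt{\log N}$. Since $N\ge Q$, we have $S\ge\log m\ge1$.

\begin{lem}\label{lem:strip}
With probability at least $1-1/(2n)$, the following holds for all $\varrho\in[0,1]$ and all $u$ with $|u-u_0|\le\varrho$. Every $\phi_j^l$, $l\geq1$, extends holomorphically, with modulus at most $1$, to $X_\rho$, where
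\[
\rho=\frac c{S\,(1+\varrho\sqrt{n+\log N})}.
\]
\end{lem}

\begin{proof}
On $|\im z|\le\pi/4$ we have $|\tanh z|\le1$ and $|\tanh'z|\le2$. Writing $\im\tanh(x+\mathrm iy)=y\int_0^1\re\tanh'(x+\mathrm isy)\,ds$ also shows that, on this strip,
\begin{equation}\label{eq:im}
|\im\tanh z-\im\tanh z_0|\le C|\im z-\im z_0|+C|\im z_0|\,|z-z_0|.
\end{equation}

\emph{The initial network.} Let $\rho_0=c_0/S$, with $c_0$ small. We show by induction that, on $X_{\rho_0}$, the map $z^l$ is holomorphic, its Jacobian has norm at most $C\sigma\sqrt{n_l}$, and all $|\im z_j^l|\le\pi/8$. The first two properties follow from the statement for layer $l-1$ and the bound $\|\Xi_0^l\|_{\rm op}\le4\sqrt{n_l}$.

For the third, let $l\ge2$ and $\zeta\in X_{\rho_0}$. Integrating the Jacobian from $\re\zeta$ to $\zeta$ gives $|\im\phi^{l-1}(\zeta)|\le C\sigma\rho_0\sqrt{n_{l-1}}$. Conditionally on the lower layers, $\im z_j^l(\zeta)$ is therefore a centered Gaussian with standard deviation at most $Cc_0/\sqrt{\log N}$. The same is immediate for $l=1$. Take a union bound over the neurons and over an $N^{-2}$-net of $X_{\rho_0}$ of size at most $(CN^2)^{2d}$. For small $c_0$, we get $|\im z_j^l|\le\pi/16$ on the net, except with probability $N^{-2}$. The Jacobian bound extends this to $|\im z_j^l|\le\pi/8$ everywhere.

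If $L\ge2$, all rows of $W_0^L$ have norm at most $C\sqrt{1+(\log N)/n}$, except with probability $N^{-2}$. The failure probabilities so far sum to less than $1/(2n)$.

Each $\im z_j^l$ is harmonic and bounded on $X_{\rho_0}$, and vanishes at real points. By the interior gradient estimate, for $0<\omega\le\pi/8$ all initial preactivations satisfy $|\im z_j^l|\le\omega$ on $X_\rho$, where $\rho=c\omega/S\le\omega$.

\emph{The perturbed network.} Choose $\omega=c'/(1+\varrho\sqrt{n+\log N})$ with $c'$ small. Let $\Delta$ denote the change from $u_0$ to $u$ at a point of $X_\rho$. Then
\[
\Delta z^l=\Delta W^l\phi_0^{l-1}+W^l\Delta\phi^{l-1}+\Delta b^l,\qquad\im\Delta z^l=\Delta W^l\im\phi_0^{l-1}+W^l\im\Delta\phi^{l-1}.
\]
For $l=1$ these have norms at most $3\varrho$ and $\omega\varrho$. For $2\le l\le L$ we have $|\phi_0^{l-1}|\le\sqrt n$ and $|\im\phi_0^{l-1}|\le2\omega\sqrt n$. Also $\|W^l\|_{\rm op}\le5$ for $2\le l<L$. Induction using Eq.~\eqref{eq:im} gives, for $l<L$,
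\[
|\Delta z^l|+|\Delta\phi^l|\le C\varrho\sqrt n,\qquad|\im\Delta z^l|+|\im\Delta\phi^l|\le C\omega\varrho\sqrt n.
\]
At each stage the bound on $\im\Delta z^l$ is at most $\pi/8$. So $z^l$ stays in the strip, and the induction can continue. In the last layer, the bound on the rows gives $|\im\Delta z_j^L|\le C\omega\varrho\sqrt{n+\log N}\le\pi/8$ for every $j$.
\end{proof}

\begin{lem}\label{lem:sample}
Let $0<\rho\le1$. Suppose $g$ is holomorphic and bounded by $1$ on $X_\rho$, is real on $X$, and satisfies $|g(x_i)|\le\varepsilon$ for all $i$. Then $\max_X|g|\le C(\varepsilon^c+e^{-c\rho/h})$.
\end{lem}

\begin{proof}
We use the following result of Madych and Nelson \cite[Lemma 1]{mn}. There is an integer $\gamma_d$ such that, if a cube $Z$ is divided into $(\gamma_dp)^d$ equal subcubes and a set $Y\subset Z$ meets each of them, then $\max_Z|P|\le C^p\max_Y|P|$ for all polynomials $P$ of degree less than $p$.

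Fix $x\in X$ and a small constant $\delta$. The cube $Z$ of side $\delta\rho$ centered at $(1-\sqrt d\,\delta\rho)x$ lies in $X$, within distance $2\sqrt d\,\delta\rho$ of $x$. Let $P$ be the Taylor polynomial of $g$ at $x$ of degree less than $p$. Cauchy's estimates on complex lines give $|g-P|\le2(2\sqrt d\,\delta)^p$ on $Z$.

If $1\le p\le\delta\rho/(3\gamma_dh)$, every subcube contains a sample. Apply the quoted result, and then (F2) on a line through $x$ and the center of $Z$. We get
\[
|g(x)|=|P(x)|\le C^p\big(\varepsilon+(2\sqrt d\,\delta)^p\big),
\]
with $C$ independent of $\delta$. Fix $\delta$ so that the right side is at most $C^p\varepsilon+2^{-p}$. Take the largest allowed $p$ with $(2C)^p\varepsilon\le1$. If there is none, the claim follows from $|g|\le1$.
\end{proof}

We now prove the theorem on the intersection of the events in Proposition \ref{prop} and Lemma \ref{lem:strip}. Theorem \ref{thm:train} gives
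\begin{equation}\label{eq:res}
|a_t|_1\le\sqrt N|a_t|\le R+1,\qquad\max_i|\Upsilon_t(x_i)-f(x_i)|\le\sqrt{2m}\,R\,(N\eta t)^{-1/2}.
\end{equation}

Suppose that the last hidden layer is wide. For large $C_0$, the radius $\varrho=R/\sqrt N$ satisfies $\varrho\sqrt{n+\log N}\le2$. By Lemma \ref{lem:strip}, $\Upsilon_t$ is holomorphic and bounded by $R+1$ on $X_{c/S}$, and we may assume $c\le\beta$. Lemma \ref{lem:sample}, applied to $(\Upsilon_t-f)/(R+2)$, gives Eq.~\eqref{eq:gen} without its last term.

For general $N\ge n$, let $\tilde\Upsilon_t$ be the network with output weights $a_t$ and hidden parameters $u_0$. By Lemma \ref{lem:strip} with $\varrho=0$, it is holomorphic and bounded by $R+1$ on $X_{c/S}$. By Eq.~\eqref{eq:smooth}, on $X$,
\[
|\Upsilon_t-\tilde\Upsilon_t|\le C|a_t|\sqrt N\,|u_t-u_0|\le CR^2/\sqrt N.
\]
Lemma \ref{lem:sample}, applied to $(\tilde\Upsilon_t-f)/(R+2)$, now gives Eq.~\eqref{eq:gen}. \qed

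\section{Proof of Theorem \ref{thm:rate}}

Here $Q=m^2$ and $S\le\sqrt\kappa\log m$. Part (a) follows directly from Theorem \ref{thm:gen}, since the factor $m^C$ is absorbed for large $m$.

For (b), take $D=m^\gamma$ with $0<\gamma\le1$. For large $m$ it is admissible, and $Q_D=eD^{1+\gamma}\le D^3$. At the stated times, Eq.~\eqref{eq:short} gives $|u_t-u_0|\le D^C/\sqrt N$, with $C$ independent of $\gamma$. By Lemma \ref{lem:strip}, $\Upsilon_t$ is holomorphic and bounded by $R+1$ on $X_\rho$ with $\rho=cD^{-C}/\log m$. For small $\gamma$ and large $m$,
\[
\rho/h\ge cm^{1/d}D^{-C}/\log m\ge D.
\]
By Eq.~\eqref{eq:res}, the error at the samples is at most $m^Ce^{-D/2}$. Lemma \ref{lem:sample} bounds the uniform error by $m^Ce^{-cD}$, which proves (b).

For (c), choose an integer $p\le Cm^{1/d}$ such that the polynomials of degree at most $p$ form a space of dimension greater than $m$. Some real polynomial $P$ in this space vanishes at all samples and has $\max_X|P|=1$. By (F3), both functions $\pm C^{-p}P$ belong to $\A$. They give the same data and are at uniform distance $2C^{-p}$. \qed

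\section{Proof of Theorem \ref{thm:lower}}

Let $s=(\log m)/32\ge1$. Suppose that an interpolating network has $\max_j|W_j^1|\le s$ and $|a|_1\le e^{\sqrt m}$. On the strip $|\im z|\le\pi/(4s)$, its output is holomorphic and bounded by $e^{\sqrt m}$. The function
\[
g(z)=\frac{(3-z)\Upsilon(z)-1}{z+2\mathrm i}
\]
is holomorphic and bounded by $6e^{\sqrt m}$ there, and it vanishes at every $x_i$.

In this strip, $\tanh(s(z-x_i))$ has the single simple zero $x_i$. It has modulus $1$ on the boundary and tends to $\pm1$ at infinity. The quotient $g(z)/\prod_i\tanh(s(z-x_i))$ is thus bounded and holomorphic. By the maximum principle for a strip, its modulus is at most $6e^{\sqrt m}$. Evaluate at $z=3$, and use $\tanh y\le1-e^{-2y}$ for $y\ge0$:
\[
\frac1{\sqrt{13}}=|g(3)|\le6e^{\sqrt m}\tanh(4s)^m\le6\exp(\sqrt m-m^{3/4}).
\]
This is false for large $m$. Hence every interpolant has $\max_j|W_j^1|>s$ or $|a|_1>e^{\sqrt m}$.

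The probability that some initial weight exceeds $s/2$ in modulus is at most $2Ne^{-s^2/8\sigma^2}$. For small $c$ and $N\le\exp(c\log^2m/\sigma^2)$, this is at most $2\exp(-c\log^2m/\sigma^2)$. Outside that event, any weight of modulus greater than $s$ has moved by at least $s/2$. \qed

\end{document}
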